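# VALUE ITERATION FOR ALL SAFETY THRESHOLDS: A SHORT PROOF BY SAFE SETS AND PLANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent maximizes a goal reward while keeping $d$ safety rewards above thresholds that its user will choose later. The paper *Multi-Objective Value Iteration with Parameterized Threshold-Based Safety Constraints* solves this problem for all thresholds at once by running the Bellman recursion on collections of hyperrectangles. We give a shorter, self-contained proof of its result. In a finite state space, a threshold matters only through the state-action pairs it permits, so scalar value iteration suffices. In a continuous state space with deterministic linear dynamics, the value is a single maximum over action sequences. Both arguments give the original complexity guarantees and improve several of them.

## 1 INTRODUCTION

A treatment plan should relieve symptoms without causing an intolerable side effect at any stage. Since tolerance varies among patients, it is useful to prepare an optimal plan for every tolerance level and retrieve the right one quickly.

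Anonymous (n.d.), henceforth *the source paper*, studies this problem for a Markov decision process with states $S$, actions $A$, horizon $T$ and $d$ thresholds. Its main result, given in its Sections 4.5 and 5.4, has two parts. For finite $S$, all thresholds can be covered at a cost polynomial in $|S|$ and $|A|$, linear in $T$ and exponential in $d$. For deterministic linear systems with $c$ features, the cost is polynomial in $|A|$, $c$ and $d$, and exponential in $T$. Both parts include polylogarithmic retrieval of values at a fixed state.

The original proof develops sums and maxima for two data structures, DecRect and ContDecRect. It prunes the first with the algorithm of Kung et al. (1975) and maintains an invariant on the levels and ON/OFF states of the second. For retrieval, it cuts overlapping hyperrectangles into disjoint ones and invokes Edelsbrunner & Maurer (1981). Our proof needs none of these steps.

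We know of no other proof of the full result, but our ingredients have precedents. The closest method is to solve one restricted problem per threshold, as in optimization with bottleneck objectives (Berman et al., 1990; Pinto & Pascoal, 2010; Gorski et al., 2010). The Bellman recursion over safe actions for a fixed constraint is standard; see, for example, Zuo et al. (2026). Our counting lemma reproves Lemma 2 of the source paper in the language of sets, from the same observation, and is also a case of the bound of Sauer (1972). Attaching linear forms to plans is familiar from Smallwood & Sondik (1973). Our search lemma is the divide-and-conquer construction of Bentley (1980). Both lemmas are proved here in full.

This note contributes the following:

- A proof of the discrete case by scalar value iteration. Each Bellman update takes time linear, rather than quadratic, in the bound on the representation size.
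- A proof of the continuous case from one explicit formula, which removes the quadratic term from the original space bound.

Sections 2 and 3 fix the notation and the problem. Sections 4 and 5 treat the two cases, and Section 6 concludes. Appendices A and B prove the two lemmas. Appendix C compares the bounds with the original ones, including two points about the cost model.

## 2 PRELIMINARIES

Write $[d]=\{1,\dots,d\}$, where $d\ge1$. Inequalities and minima of vectors are coordinatewise. We set $\max\emptyset=-\infty$ and $0\cdot(-\infty)=0$. Arithmetic operations, comparisons and array accesses have unit cost.

## 3 SETUP

The action set $A$ is finite. We assume $|A|\ge2$, since otherwise there is only one policy. Split the reward vector as
$$r_t(s,a)=(\rho_t(s,a),u_t(s,a))\in\mathbb R^d\times\mathbb R,$$
where $\rho_t$ measures safety and $u_t$ measures goal achievement. For a threshold $\delta\in\mathbb R^d$, put
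$$R_t(s,a,\delta)=\begin{cases}u_t(s,a),&\text{if }\delta\le\rho_t(s,a),\\-\infty,&\text{otherwise.}\end{cases}\tag{1}$$

**Problem Statement.** Compute a family of policies $[T]\times S\to A$ that contains, for each $\delta$, a maximizer of $\mathbb E\sum_{t=1}^T R_t(s_t,a_t,\delta)$.

With $V_{T+1}=0$, the Bellman recursion is
$$Q_t(s,a,\delta)=R_t(s,a,\delta)+\mathbb E_{s'\mid s,a}V_{t+1}(s',\delta),\qquad V_t(s,\delta)=\max_{a\in A}Q_t(s,a,\delta).\tag{2}$$
By backward induction, the expected reward of any policy from $(t,s)$ onward is at most $V_t(s,\delta)$, with equality if the policy always chooses a maximizing action in (2). It therefore suffices to represent $Q_t$ and $V_t$ for all $\delta$.

## 4 TABLES FOR PARAMETERIZED VALUE FUNCTIONS: DISCRETE STATE SPACE

Let $S$ be finite, and put
$$m=|S||A|,\qquad N=(em/d)^d.$$
As in the source paper's analysis (its Section 4.5 and Lemma 2), the rewards do not depend on time and $d\le m$. We drop the time subscript from $\rho$.

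**Example.** The source paper uses the following instance from Lizotte et al. (2010). There is one state, $T=d=1$, and the actions $a_1,\dots,a_4$ have rewards $(0.2,0.7)$, $(0.3,0.4)$, $(0.5,0.6)$ and $(0.8,0.2)$.

### 4.1 Representation by Safe Sets

The *safe set* of $\delta$ is
$$U(\delta)=\{z\in S\times A:\delta\le\rho(z)\}.$$
The threshold enters (1) and (2) only through this set. Thus **thresholds with the same safe set define the same scalar MDP**. We solve that MDP once for each safe set $U$, and store its values as $Q_t[s,a,U]$ and $V_t[s,U]$, together with the maximizing actions.

**Lemma 1.** *There are at most $\sum_{i=0}^d\binom mi\le N$ safe sets.*

The reason is that a safe set is determined by at most $d$ of its members; see Appendix A.

### 4.2 Listing and Locating Safe Sets

Let $G_i$ be the sorted list of the values $\rho(z)[i]$, $z\in S\times A$, followed by one larger number. The grid $G=G_1\times\dots\times G_d$ has at most $(m+1)^d$ points.

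Given $\delta$, let $\hat\delta[i]$ be the first entry of $G_i$ that is at least $\delta[i]$, or the last entry if there is none. For every $z$ and $i$, we have $\delta[i]\le\rho(z)[i]$ exactly when $\hat\delta[i]\le\rho(z)[i]$. Hence
$$U(\delta)=U(\hat\delta).\tag{3}$$

One pass over $G$ therefore finds every safe set. At each grid point, compute the $m$-bit indicator of its safe set and insert it into a binary trie to remove duplicates. For fast retrieval, also record the number of that set in an array indexed by $G$. We call this array the *index*.

### 4.3 Dominated Actions

An action $a$ is *dominated* at $(t,s)$ if there is no $\delta$ with $Q_t(s,a,\delta)=V_t(s,\delta)>-\infty$. To decide this, test the same condition on the table entries for each $U$.

**Example.** The table below shows that $a_2$ is the only dominated action.

| Range of $\delta$ | Safe actions | $V_T$ | Optimal action |
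|---|---|---|---|
| $(-\infty,0.2]$ | $a_1,a_2,a_3,a_4$ | $0.7$ | $a_1$ |
| $(0.2,0.3]$ | $a_2,a_3,a_4$ | $0.6$ | $a_3$ |
| $(0.3,0.5]$ | $a_3,a_4$ | $0.6$ | $a_3$ |
| $(0.5,0.8]$ | $a_4$ | $0.2$ | $a_4$ |
| $(0.8,\infty)$ | none | $-\infty$ | infeasible |

### 4.4 Complexity of the Discrete Construction

**Theorem 1.** *A family of at most $N$ policies contains an optimal policy for every $\delta\in\mathbb R^d$. After one preprocessing pass of $O(dm(m+1)^d)$ time, the following hold.*

1. *Each $Q_t(s,a,\cdot)$ takes $O(N)$ space and is computed from $V_{t+1}$ in $O(|S|N)$ time.*
2. *Each $V_t(s,\cdot)$ takes $O(N)$ space and is computed from $Q_t$ in $O(|A|N)$ time, along with the optimal and dominated actions.*
3. *With one shared index of size $O((m+1)^d)$, any value or optimal action is retrieved in $O(d\log m)$ time.*

*In particular, after preprocessing, the whole family is computed in $O(T|S|^2|A|N)$ time. It occupies $O(TmN)$ space apart from the optional index.*

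*Proof.* Sorting the lists takes $O(dm\log m)$ time, and the pass spends $O(dm)$ time per grid point. By (3) and Lemma 1, it finds all the safe sets, of which there are at most $N$. The lists and the trie take $O(mN)$ space.

For each safe set, (2) requires a sum of $O(|S|)$ numbers per $Q$ entry and a maximum of $|A|$ numbers per $V$ entry. The dominance tests take another $O(|A|)$ comparisons per $V$ entry. The maximizing actions give one optimal policy per safe set.

To answer a query, find $\hat\delta$ by $d$ binary searches, read the index, and read the table. Without the index, compute $U(\delta)$ and find it in the trie in $O(dm)$ time. $\square$

For time-dependent rewards, the same construction applies to triples $(t,s,a)$, with $m=T|S||A|$.

## 5 VALUE FUNCTIONS AS MAXIMA OVER PLANS: CONTINUOUS STATE SPACE

We now take the source paper's continuous model. Transitions are deterministic, $s_{t+1}=g_t(s_t,a_t)$, and each state has a feature vector $\psi_s\in\mathbb R^c$. Given matrices $B_t^a\in\mathbb R^{(d+1)\times c}$ and $F_t^a\in\mathbb R^{c\times c}$ satisfy
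$$r_t(s,a)=B_t^a\psi_s,\qquad \psi_{g_t(s,a)}=F_t^a\psi_s.$$

### 5.1 Representation by Plans

A *plan* at time $t$ is an action sequence $w=(a_t,\dots,a_T)$. Started from $s_t=s$, it determines a trajectory. Define its *corner* and its *value* by
$$x_w(s)=\min_{t\le k\le T}\rho_k(s_k,a_k),\qquad y_w(s)=\sum_{k=t}^T u_k(s_k,a_k).$$
Its total scalarized reward is $y_w(s)$ if $\delta\le x_w(s)$, and $-\infty$ otherwise. The expectation in (2) now has a single term, and addition distributes over maxima. Unrolling (2) therefore gives
$$V_t(s,\delta)=\max\{y_w(s): w\in A^{T-t+1},\ \delta\le x_w(s)\}.\tag{4}$$
The same formula, restricted to plans beginning with $a$, gives $Q_t(s,a,\delta)$. The first action of a maximizing plan in (4) is optimal. If no plan qualifies, every action has value $-\infty$.

### 5.2 Computing Corners and Values

For nonempty action sequences that start at time $t$ and end by time $T$, define $(d+1)\times c$ matrices by
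$$M_t^{a}=B_t^a,\qquad M_t^{aw}=M_{t+1}^{w}F_t^a.\tag{5}$$
Since $M_t^{aw}\psi_s=M_{t+1}^w\psi_{g_t(s,a)}$, induction on length shows that $M_t^w\psi_s$ is the reward vector of the last step of $w$, when $w$ starts from $s$ at time $t$.

Store these matrices on the prefix tree of the plans. Given $\psi_s$, walk down the tree, carrying the minimum of the safety rewards and the sum of the goal rewards seen so far. At the leaf $w$, these are $x_w(s)$ and $y_w(s)$.

For many queries at the same state, we use the following lemma, proved in Appendix B.

**Lemma 2.** *Given $n\ge1$ pairs $(x,y)\in\mathbb R^d\times\mathbb R$, let $L=1+\lfloor\log_2n\rfloor$. After preprocessing in $O(dnL^d)$ time and space, the following query takes $O(dL^d)$ time: given $\delta$, find a pair of largest $y$ subject to $\delta\le x$, or report that none exists.*

### 5.3 Complexity of the Continuous Construction

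**Theorem 2.** *Let $n=|A|^{T-t}$ for $Q_t(\cdot,a,\cdot)$ and $n=|A|^{T-t+1}$ for $V_t(\cdot,\cdot)$, and let $L=1+\lfloor\log_2n\rfloor$. For each of these functions, the following hold.*

1. *It has a representation of size $O(cdn)$, valid for all states and thresholds, built with $O(dn)$ vector-matrix products.*
2. *It can be evaluated at any $(\psi_s,\delta)$ in $O(cdn)$ time.*
3. *At a fixed state, after $O(cdn+dnL^d)$ preprocessing, it can be evaluated at any $\delta$ in $O(dL^d)$ time.*

*Evaluating $V_t$ also yields an optimal action, so these representations give an optimal policy for every $\delta$.*

*Proof.* There are $n$ relevant plans. As $|A|\ge2$, they have fewer than $2n$ nonempty prefixes. The matrices at later times needed in (5) number at most
$$\sum_{k=t+1}^T2|A|^{T-k+1}\le4n.$$
Each matrix has $(d+1)c$ entries and costs at most $d+1$ vector-matrix products. This proves part 1. The walk spends $O(cd)$ time per node, so (4) gives part 2. Applying Lemma 2 to the $n$ pairs $(x_w(s),y_w(s))$ gives part 3. Both evaluation methods return a maximizing plan whenever one exists. $\square$

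## 6 CONCLUSION AND FUTURE WORK

The discrete result follows from solving one scalar MDP per safe set, and the continuous result follows from maximizing over plans. Neither requires sums or maxima of functions of $\delta$ inside the Bellman recursion. Formula (4) depends on deterministic transitions, so a stochastic extension of the continuous case would need a further argument.

## REFERENCES

Anonymous. Multi-objective value iteration with parameterized threshold-based safety constraints. Manuscript submitted for double-blind review, n.d.

J. L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 23(4):214–229, 1980.

O. Berman, D. Einav, and G. Handler. The constrained bottleneck problem in networks. *Operations Research*, 38(1):178–181, 1990.

H. Edelsbrunner and H. A. Maurer. On the intersection of orthogonal objects. *Information Processing Letters*, 13(4):177–181, 1981.

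J. Gorski, K. Klamroth, and S. Ruzika. Generalized multiple objective bottleneck problems. Report in Wirtschaftsmathematik 131, University of Kaiserslautern, 2010.

H. T. Kung, F. Luccio, and F. P. Preparata. On finding the maxima of a set of vectors. *Journal of the ACM*, 22(4):469–476, 1975.

D. J. Lizotte, M. Bowling, and S. A. Murphy. Efficient reinforcement learning with multiple reward functions for randomized controlled trial analysis. In *ICML*, pp. 695–702, 2010.

L. L. Pinto and M. M. B. Pascoal. On algorithms for the tricriteria shortest path problem with two bottleneck objective functions. *Computers & Operations Research*, 37, 2010.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

R. D. Smallwood and E. J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 21(5):1071–1088, 1973.

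Q. Zuo, F. E. Stradi, L. Xue, and S. Vakili. Instance-dependent regret for CMDPs with step-wise constraints. arXiv:2610.02520, 2026.

## A PROOF OF LEMMA 1

Let $U=U(\delta)$ be nonempty, and put $x_U=\min_{z\in U}\rho(z)$. Then $\delta\le x_U$, so
$$U\subseteq U(x_U)\subseteq U(\delta)=U.\tag{6}$$
For each coordinate, choose a member of $U$ that attains the minimum. The chosen members form a nonempty set of size at most $d$. This set determines $x_U$, and hence $U$ by (6). Assigning the empty set to itself, we obtain an injection from safe sets to subsets of $S\times A$ of size at most $d$. Finally, since $d\le m$,
$$\sum_{i=0}^d\binom mi\le\Big(\frac md\Big)^d\sum_{i=0}^m\binom mi\Big(\frac dm\Big)^i=\Big(\frac md\Big)^d\Big(1+\frac dm\Big)^m\le N.\qquad\square$$

## B PROOF OF LEMMA 2

We recurse on the number $j$ of coordinates still to be tested, starting from $j=d$ and handling pairs by pointers. If $j=0$, store a pair of largest $y$. Otherwise, sort the pairs by decreasing $x[j]$. For each $\ell=0,\dots,L-1$, cut the list from its start into blocks of length $2^\ell$, ignoring an incomplete last block. Build the structure for $j-1$ coordinates on every block.

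Given $\delta$, the pairs with $\delta[j]\le x[j]$ form a prefix of the list, found by binary search. The binary expansion of its length, read from the highest bit, splits this prefix into at most $L$ blocks. Query those blocks recursively and return the best answer, if any. Correctness follows by induction on $j$.

Each pair in a list belongs to at most $L$ of its blocks. At recursion depth $k$, the lists therefore have total length at most $nL^k$, and a query visits at most $L^k$ of them. For $k<d$, construction costs $O(L)$ per list entry and a query costs $O(L)$ per visited list. For $k=d$, both costs are $O(1)$. Summing over the $d+1$ depths gives the stated bounds. $\square$

## C COMPARISON WITH THE ORIGINAL STATEMENTS

This appendix is not needed for Theorems 1 and 2. It checks that they cover the source paper's claims. Put $\Lambda=\log_2(dN^2)$ and $\Gamma=\log_2(dn^4)$. All entries below are $O(\cdot)$ bounds.

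| Quantity | Source paper | This note |
|---|---|---|
| Discrete: space per function | $dN$ | $N$ |
| Time per $Q_t(s,a,\cdot)$ | $d\lvert S\rvert N^2\Lambda^{\max(1,d-2)}$ | $\lvert S\rvert N$ |
| Time per $V_t(s,\cdot)$ | $d\lvert A\rvert N^2\Lambda^d$ | $\lvert A\rvert N$ |
| Preprocessing | $d^2N^4+d^2N^2\Lambda^d$ per function | $dm(m+1)^d$ once |
| Space for fast queries | $d^2N^2\Lambda^d$ per function | $(m+1)^d$ once |
| Query | $\Lambda^{d-1}$ | $d\log m$ |
| Continuous: space and evaluation | $cdn+n^2$ | $cdn$ |
| Fixed state: preprocessing, given the corners | $d^2n^8+d^2n^4\Gamma^d$ | $dnL^d$ |
| Fixed state: query | $\Gamma^d$ | $dL^d$ |

**Dependence on $d$.** We have $N\ge m+1$ by Lemma 1 and $N\ge e^d$ because $m\ge d$. Thus $\Lambda\ge\max\{d,\log_2m\}$, and
$$(m+1)^d\le d^dN\le N\Lambda^d.$$
Our entire preprocessing pass consequently costs $O(dN^2\Lambda^d)$, which is within the original allowance for a single $V_t(s,\cdot)$. Also, $d\log m=O(\Lambda^{d-1})$ for all $d\ge2$. In the continuous case, $dL^d\le(2L)^d\le\Gamma^d$ for $n\ge2$, while for $n=1$ there is only one corner to test.

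**Cost model.** Two of the original bounds need interpretation.

- At $d=1$, the discrete query bound would read $O(1)$. We read it as $O(\log m)$. This is optimal for comparison-based search, since a one-state instance can have $m+1$ distinct values.
- The continuous construction time is stated to be linear in the size, which charges $O(c)$ for multiplying a vector by $F_t^a$. With that convention, our time is $O(cdn)$. Counting scalar operations, it is $O(c^2dn)$, and the original construction incurs the same cost. A quadratic dependence on $c$ is then unavoidable, because $Q_{T-1}$ can depend on every entry of $F_{T-1}^a$.

**Recovering a DecRect.** Let $f$ be $Q_t(s,a,\cdot)$ or $V_t(s,\cdot)$ in the discrete case, with table entries $f[U]$. Then
$$f(\delta)=\max\{f[U]:U\text{ a nonempty safe set},\ \delta\le x_U\}.$$
Indeed, $f$ is non-increasing by (1) and (2), and $f[U]=f(x_U)$ by (6), so no term exceeds $f(\delta)$. The set $U(\delta)$ gives equality unless it is empty, in which case $f(\delta)=-\infty$. The rows $(x_U,f[U])$ of finite value thus form a DecRect of size $O(dN)$. If its Pareto front is wanted, pairwise comparison finds it in $O(dN^2)$ time. The actions attaining each row of $V_t$ are read from the tables.

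**The continuous node count.** The source paper's maximization rule keeps all ON nodes and adds a child for each pair taken from the two operands. Merging $k$ ON nodes with one node gives $2k+1$, so the rule produces $2^{|A|}-1$ nodes for $V_T$, whereas its Section 5.4 counts $|A|(|A|+1)/2$. Theorem 2 establishes the claimed size bound independently of that count.
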